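\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Is}{\mathcal{I}_\star}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\tr}{tr}

\title{Limits of the online projection of observations\\ in Gaussian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp bounds are established for the online reduction of data in a Gaussian linear model. Batches of $n$ observations with independent noises arrive one at a time, and each is reduced to $r$ linear combinations before the later model matrices are known. The retained mutual information is compared with its maximum $\Is$ in hindsight. Applying the optimal projection of Giraldi, Le Ma\^{\i}tre, Hoteit and Knio at every step guarantees $\Is/2$, and no deterministic rule has a better constant. We determine how far randomization improves on this, for models that do not depend on the random choices. First, a rule is constructed that retains $(1-1/e)\Is$ in expectation, less $1.14$ nat per retained combination, in all dimensions and at all noise levels. Second, no rule achieves a constant larger than $1-1/e$, whatever fixed allowance per combination is granted. The examples have $n/r$ of the order of the signal-to-noise ratio and a state dimension quasi-polynomial in that ratio. Third, for fixed $n$ and $r$ and an unbounded signal-to-noise ratio, the minimax loss per batch over a long horizon is computed exactly. It is attained by uniformly random projections, which ignore the model.
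\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the reduction of overabundant data that arrive sequentially. At time $k$, a batch $Y^{(k)}\in\bR^n$ of noisy linear observations of a Gaussian state $X^{(k)}$ is replaced by $W^{(k)}=V_k^\top Y^{(k)}\in\bR^r$. Ideally the projections would solve
\begin{equation}
\label{eq:offline}
\Is=\max_{V_1,\dots,V_T\in\bR^{n\times r}}\cI\Big((X^{(k)})_{k\le T},\,(W^{(k)})_{k\le T}\Big),
\end{equation}
where $\cI$ is the mutual information. In an \emph{online} rule, however, $V_k$ is fixed before the later dynamics and observation operators are known. The question is how much of $\Is$ such a rule can guarantee.

For a single batch, Giraldi et al.~\cite{Giraldi} show that the maximum is reached at the dominant eigenvectors of a generalized eigenvalue problem, and that nothing is lost once $r$ reaches the rank of the signal. They suggest using this projection inside an ensemble Kalman filter. When the budget $r$ is below that rank, solving their problem at each step with the current forecast covariance defines the \emph{greedy} rule. Greedy compression was analyzed by Liu, Chong and Scharf~\cite{Liu}, and a greedy entropy policy appears in recent work on computation-aware filters~\cite{Huml}. Sketching of the observations in a Kalman filter is studied in~\cite{Berberidis}. The best dimension-free guarantee known to us is $\Is/2$. It holds for the greedy rule by submodularity~\cite{FNW,Williams}.

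A related literature concerns online matching, where the optimal ratio is $1-1/e$~\cite{KVV}. This ratio is also achievable for fractional allocation with concave returns~\cite{DevanurJain}, and Patton~\cite{Patton} obtains it for general concave objectives with diminishing returns. Fractional allocation of positive semidefinite matrices is treated in~\cite{Eghbali}. These results do not settle our problem, for two reasons. Replacing projectors by their convex hull overestimates the information by an unbounded factor: one combination of $n$ independent channels of signal-to-noise ratio $w$ carries $\frac12\log(1+w)$, while the relaxation gives $\frac n2\log(1+w/n)$. In the other direction, a projection can mix channels where a matching has to choose among them. Because of this, every fixed matching instance becomes easy as $w\to\infty$ (Theorem~\ref{th:haar}).

In this work, both sides of the problem are addressed. Let $R=rT$ be the number of retained scalars. The models are fixed independently of the random choices of the rule.
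\begin{itemize}
\item No online rule guarantees $c\,\Is-CR$ in all dimensions if $c>1-1/e$, whatever the constant $C$ (Theorem~\ref{th:barrier}).
\item An explicit randomized rule guarantees $(1-1/e)\Is-1.14R$ in expectation (Theorem~\ref{th:rule}).
\item For fixed $n$ and $r$, with no bound on the signal-to-noise ratio, the minimax loss per batch tends to an explicit constant $\delta(n,r)$ as $T\to\infty$. Uniformly random projections attain it (Theorem~\ref{th:haar}).
\end{itemize}

Several ingredients are borrowed. The incidence structure behind Theorem~\ref{th:barrier} is a version of the one used by Kapralov~\cite{Kapralov} to bound the memory of streaming matching algorithms, which builds on~\cite{Fischer,GKK}. Here the memory is unlimited, and the obstruction is that a projector has trace $r$. The potential in Theorem~\ref{th:rule} averages rescaled copies of an objective with the weight $e^t$, as in~\cite{Patton}. The objective is the deterministic equivalent of a random log-determinant~\cite{Couillet}, and is close to the offline relaxation of Nikolov and Singh~\cite{NikolovSingh}. Its rounding combines arguments from~\cite{Anari,Barvinok,Gurvits,MSS}.

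Section~\ref{sec:model} introduces the model and recalls the guarantee of the greedy rule. The main results are stated in Section~\ref{sec:results} and illustrated on a Kalman filter in Section~\ref{sec:kalman}. Section~\ref{sec:conclusions} lists what remains open. The proofs are given in the appendices.

\section{Sequential linear Gaussian model}
\label{sec:model}

\subsection{Models}

For $k=1,\dots,T$, let
\begin{equation}
\label{eq:filter}
X^{(k)}=H_kX^{(k-1)}+L^{(k)},\qquad Y^{(k)}=B_kX^{(k)}+E^{(k)}.
\end{equation}
The vectors $X^{(0)}$, $L^{(k)}$ and $E^{(k)}$ are independent and Gaussian, and each $E^{(k)}$ has an invertible covariance. We collect the randomness of $X^{(0)}$ and of the $L^{(k)}$ in one vector $\xi\sim\cN(0,\Id_q)$. After centering the observations and whitening their noise, the model reads
\begin{equation}
\label{eq:static}
Y^{(k)}=A_k\xi+E^{(k)},\qquad E^{(k)}\sim\cN(0,\Id_n).
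\end{equation}
The matrix $A_k\in\bR^{n\times q}$ is known at time $k$, apart from zero columns that correspond to future model noise and play no role. Conversely, every sequence $(A_k)$ arises from a \emph{static} model, in which $X^{(k)}=\xi$ for all $k$. We say that the signal-to-noise ratio is at most $w$ if $A_kA_k^\top\preceq w\Id_n$ for all $k$.

Fix $1\le r<n$. Only the range of $V_k$ matters, so in the coordinates~\eqref{eq:static} we take $V_k^\top V_k=\Id_r$ and set $P_k=V_kV_k^\top$. The retained information, in nats, is
\begin{equation}
\label{eq:info}
\cI=\frac12\,\ell\Big(\sum_{k=1}^TA_k^\top P_kA_k\Big),\qquad\text{where}\quad\ell(J)=\log\det(\Id+J).
\end{equation}

An online rule chooses $V_k$ as a measurable function of the model up to time $k$ and of an independent random seed. It does not use the observed values. The model is fixed before the seed is drawn, and $\bE\,\cI$ denotes the average of~\eqref{eq:info} over the seed. Our negative results hold even if the rule knows $T$, $q$ and $w$ in advance and has unlimited computing power.

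\subsection{The greedy rule}

Let $J_k=\sum_{j\le k}A_j^\top P_jA_j$. The greedy rule maximizes $\ell(J_k)-\ell(J_{k-1})$ at each step. This is the criterion of~\cite{Giraldi}, with the forecast distribution as the prior. The first part of the next proposition is the classical bound of~\cite{FNW,Williams}, and the second adapts the usual two-step example of online matching.

\begin{proposition}
\label{prop:greedy}
The greedy rule satisfies $\cI\ge\Is/2$ for every model. If $n\ge2r$, then for every $w>0$ and every deterministic online rule there is a static model, of signal-to-noise ratio at most $w$, such that
\[
\Is=\frac R2\log(1+w)\quad\text{and}\quad\cI\le\frac12\Is+\frac{\log2}{4}R.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:greedy}.
\end{proof}

\section{Optimal guarantees for randomized rules}
\label{sec:results}

\subsection{A lower bound on the information loss}

For an integer $K\ge4$, let
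\[
p_K=\Big(1-\frac1K\Big)^{K-1}\Big(1-\frac3K\Big).
\]
Then $0<p_K\le1/e$, and $p_K\to1/e$ as $K\to\infty$.

\begin{theorem}
\label{th:barrier}
Let $m=\lfloor n/r\rfloor\ge2$, $K\ge4$, $d=\lceil4K^2\log m\rceil$ and $w>0$. For every online rule there is a static model, with $q=R=rK(Kd)^{Kd}$ and signal-to-noise ratio at most $w$, such that $\Is=\frac R2\log(1+w)$ and
\begin{equation}
\label{eq:barrier}
\Is-\bE\,\cI\ \ge\ p_K\,\frac R2\log\frac{1+w}{1+w/m}-\frac Re.
\end{equation}
In particular, $\bE\,\cI\le(1-p_K)\Is+R/2$ if $m\ge w$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

Taking $K$ large and then $w=m$ large excludes every dimension-free guarantee $\bE\,\cI\ge c\,\Is-CR$ with $c>1-1/e$. For fixed $K$ and $w=m\to\infty$, the state dimension satisfies $q/r=w^{O(\log\log w)}$.

\subsection{A rule that attains the bound}
\label{sub:rule}

We divide each batch into $r$ slots, numbered $i=1,\dots,R$ in order of arrival, and write $k(i)$ for the batch of slot $i$. The rule assigns to slot $i$ a positive semidefinite matrix $D_i\in\bR^{n\times n}$ of trace one. With $M_i=A_{k(i)}^\top D_iA_{k(i)}$ and $0<t\le1$, set $f_0(t)=0$ and
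\begin{equation}
\label{eq:f}
f_i(t)=\min_{y\in(0,\infty)^i}\Big\{t\,\ell\Big(\frac1t\sum_{j\le i}y_jM_j\Big)+\sum_{j\le i}(y_j-1-\log y_j)\Big\}.
\end{equation}
When batch $k$ arrives, the rule proceeds as follows.
\begin{enumerate}
\item For each slot $i$ of the batch in turn, with $D_1,\dots,D_{i-1}$ fixed, it chooses $D_i$ to maximize $\int_0^1e^tf_i(t)\,dt$. Ties are broken deterministically.
\item It draws independent vectors $g_i\sim\cN(0,D_i)$ for these $r$ slots.
\item It takes for $P_k$ an orthogonal projector of rank $r$ whose range contains these vectors.
\end{enumerate}
The first step maximizes a continuous concave function over a compact convex set, as shown in Appendix~\ref{app:rule}.

\begin{theorem}
\label{th:rule}
For all $n$, $r$, $q$, $T$ and every model, this rule satisfies
\[
\bE\,\cI\ \ge\ \Big(1-\frac1e\Big)\Is-\frac{1+\gamma+\log2}{2}\,R\ \ge\ \Big(1-\frac1e\Big)\Is-1.14\,R,
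\]
where $\gamma$ is Euler's constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rule}.
\end{proof}

Because of the additive term, this is a statement about informative data. It improves on the guarantee $\Is/2$ once $\Is/R$ exceeds about $8.6$ nats.

\subsection{Exact minimax loss for a fixed batch size}

The \emph{uniform} rule draws the $V_k$ independently and uniformly among the matrices with orthonormal columns. For such a $V$ and a fixed $U\in\bR^{n\times r}$ with orthonormal columns, let
\[
\delta(n,r)=-\bE\log|\det(U^\top V)|.
\]
With $\psi$ the digamma function, we show in Appendix~\ref{app:haar} that
\begin{equation}
\label{eq:delta}
\delta(n,r)=\frac12\sum_{i=0}^{r-1}\Big[\psi\Big(\frac{n-i}2\Big)-\psi\Big(\frac{r-i}2\Big)\Big]\le\frac r2\log\frac nr+1.14\,r.
\end{equation}

\begin{theorem}
\label{th:haar}
The uniform rule satisfies $\Is-\bE\,\cI\le T\delta(n,r)$ for every model. Conversely, let $T\ge\lceil n/r\rceil$ and $\eta>0$, and let $w$ be large enough in terms of $n$, $r$, $T$ and $\eta$. Then for every online rule there is a static model, with $q\le R$ and signal-to-noise ratio at most $w$, such that
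\[
\Is-\bE\,\cI\ \ge\ \big(T+1-\lceil n/r\rceil\big)\,\delta(n,r)-\eta.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:haar}.
\end{proof}

\begin{remark}
\label{rem:dimension}
If $r<q<n$, each batch can first be projected without loss on a $q$-dimensional space containing the range of $A_k$. The uniform rule then loses at most $T\delta(q,r)$. An unavoidable loss of $p\,\frac R2\log(1+w)$ therefore requires $\min(n,q)/r\ge e^{-2.28}(1+w)^p$. Thus the dimensions in Theorem~\ref{th:barrier} must grow at least polynomially with $w$.
\end{remark}

\subsection{Summary}

Define the minimax loss per retained scalar by
\[
\Lambda(n,r,w)=\inf_{\text{online rules}}\ \sup_{\text{models}}\ \frac{\Is-\bE\,\cI}{R}.
\]
The supremum is over all $q$, all $T$ and all models of signal-to-noise ratio at most $w$.

\begin{corollary}
\label{cor:summary}
Let $n\ge2r$, $a=\frac12\log(1+w)$ and $b=\frac12\log(n/r)$. Then
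\[
\frac1e\min(a,b)-0.6\ \le\ \Lambda(n,r,w)\ \le\ \min\Big(\frac ae,\,b\Big)+1.14.
\]
In particular, $|\Lambda(n,r,w)-a/e|\le1.14$ whenever $n/r\ge1+w$. Moreover, $\Lambda(n,r,w)\to\delta(n,r)/r$ as $w\to\infty$ with $n$ and $r$ fixed.
\end{corollary}
\begin{proof}
The matrix in~\eqref{eq:info} has rank at most $R$ and trace at most $wR$, so $\Is\le aR$. The upper bound follows from Theorems~\ref{th:rule} and~\ref{th:haar}. For the lower bound, let $K\to\infty$ in~\eqref{eq:barrier} and use
\[
\frac{1+w}{1+w/m}\ge\frac12\min(1+w,m)\ge\frac13\min\Big(1+w,\frac nr\Big),
\]
together with $(1+\frac12\log3)/e<0.6$. The limit follows from Theorem~\ref{th:haar}, taking first $T$ and then $w$ large.
\end{proof}

By Proposition~\ref{prop:greedy}, the same minimax loss over deterministic rules lies between $a/2-0.18$ and $a/2$ for all $n\ge2r$.

\section{Application to Kalman filtering}
\label{sec:kalman}

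The greedy rule can lose half of the information even in a time-invariant filter of the kind considered in~\cite{Giraldi}. In~\eqref{eq:filter}, take $n=2$, $r=1$ and
\[
H_k=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad
B_k=\begin{pmatrix}\sqrt w&0\\0&w\end{pmatrix},\quad
L^{(k)}\sim\cN\big(0,\operatorname{diag}(1,0)\big),\quad
E^{(k)}\sim\cN(0,\Id_2),
\]
with $X^{(0)}\sim\cN(0,(1+w)^{-1}\Id_2)$. A new variable enters the state at each step. It can be observed at once with signal-to-noise ratio $w$, or one step later with ratio $w^2$.

The first forecast covariance is $\operatorname{diag}(1,(1+w)^{-1})$, so the signal covariance is $\operatorname{diag}(w,w^2/(1+w))$. Its dominant eigenvector is the first coordinate vector. Keeping the first observation reproduces the same forecast covariance at the next step. The greedy rule therefore gains $\frac12\log(1+w)$ at every step.

Always keeping the second observation gains $\frac12\log(1+w^2)$ at every step after the first. Since $\delta(2,1)=\log2$, Theorem~\ref{th:haar} shows that the uniform rule gains at least $\frac12\log(1+w^2)-\log2$ per step in the long run. These formulas give the following rates, in nats per step.
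\begin{center}
\begin{tabular}{lccc}
\hline
&$w=10$&$w=100$&$w=1000$\\
\hline
Greedy rule&1.20&2.31&3.45\\
Uniform rule (lower bound)&1.61&3.91&6.21\\
Second observation only&2.31&4.61&6.91\\
\hline
\end{tabular}
\end{center}

\section{Conclusions and perspectives}
\label{sec:conclusions}

\subsection{Conclusions}

When it is applied sequentially with a limited rank, the optimal single-batch projection guarantees one half of the information that could have been retained. Up to a bounded number of nats per retained scalar, randomization raises the dimension-free guarantee to $1-1/e$ and no further. For batches of fixed size and arbitrarily small noise, no online rule has a smaller worst-case loss per batch, over a long horizon, than uniformly random projection. The lower bounds on the loss rely on the future model being unknown, and do not apply when it is given in advance.

\subsection{Perspectives}

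Three questions remain. With no additive allowance, we only know that the best ratio lies in $[1/2,1-1/e]$. When $n/r<1+w$, the leading terms in Corollary~\ref{cor:summary} differ by a factor of up to $e$. Finally, Theorem~\ref{th:barrier} uses a quasi-polynomial state dimension, whereas Remark~\ref{rem:dimension} only forces a polynomial one.

\appendix

\section{Proof of Proposition~\ref{prop:greedy}}
\label{app:greedy}

We first record four standard facts, which are used throughout. Here $J\succeq0$ is a $q\times q$ matrix.
\begin{enumerate}
\item[(F1)] The increment $\ell(J+C^\top C)-\ell(J)=\log\det(\Id+C(\Id+J)^{-1}C^\top)$ is nonnegative and nonincreasing in $J$. In particular, $\ell$ is monotone and subadditive.
\item[(F2)] If $J$ has rank at most $s$, then $\ell(J)\le s\log(1+\tr J/s)$, by concavity of the logarithm.
\item[(F3)] By the Cauchy--Binet formula, $\det(\Id+\sum_ia_iu_iu_i^\top)$ is a polynomial in the $a_i$ with nonnegative coefficients and degree at most one in each variable. Hence, for $a_i\ge0$,
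\[
\ell\Big(\sum_ia_iu_iu_i^\top\Big)\le\ell\Big(\sum_iu_iu_i^\top\Big)+\sum_i\log\max(1,a_i).
\]
\item[(F4)] For $S\succ0$, let $\Delta(S)=\tr S-q-\log\det S\ge0$. Then $\ell(J)=\min_{S\succ0}\{\Delta(S)+\tr(SJ)\}$, and the minimum is attained at $S=(\Id+J)^{-1}$.
\end{enumerate}

Let $(P_k^\star)$ solve~\eqref{eq:offline}. By (F1) and the greedy choice,
\[
2\Is\le\ell\Big(J_T+\sum_kA_k^\top P_k^\star A_k\Big)
\le\ell(J_T)+\sum_k\big[\ell(J_{k-1}+A_k^\top P_k^\star A_k)-\ell(J_{k-1})\big]\le2\ell(J_T)=4\cI.
\]

For the second claim, take $T=2$ and $q=R=2r$, and let $A_1$ be $\sqrt w\,\Id_{2r}$ padded with zero rows. The rule determines $P_1$. Let $\Pi$ be an orthogonal projector of rank $r$ on $\bR^{2r}$ whose range contains that of $A_1^\top P_1A_1$, and let $A_2$ be $\sqrt w\,\Pi$ padded with zero rows. Then $J_2\preceq2w\Pi$, so
\[
\cI\le\frac r2\log(1+2w)\le\frac R4\log(1+w)+\frac R4\log2.
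\]
In hindsight, the first batch can contribute $w(\Id-\Pi)$ and the second $w\Pi$. This gives $\frac R2\log(1+w)$, which is optimal by (F2). \qed

\section{Proof of Theorem~\ref{th:barrier}}
\label{app:barrier}

We construct a random model, independent of the seed, and prove~\eqref{eq:barrier} on average over it. Some realization then satisfies~\eqref{eq:barrier}.

\paragraph{Colorings.}
There are vectors $\sigma_1,\dots,\sigma_m\in\{-1,1\}^d$ with $|\sigma_i^\top\sigma_{i'}|\le d/K$ for all $i\ne i'$. Indeed, by Hoeffding's inequality, independent uniform vectors fail with probability at most $m(m-1)e^{-d/(2K^2)}<1$.

Let $G=(\bZ/Kd\,\bZ)^d$. For $z\in G$, define its $i$-th color $c_i(z)$ as the unique $c\in\{1,\dots,K\}$ such that
\[
\sigma_i^\top z+cd\in\{0,\dots,d-1\}\pmod{Kd},
\]
and set $\phi_i(z)=z+c_i(z)\sigma_i$. The colors correspond to $K$ consecutive arcs of length $d$ in $\bZ/Kd\,\bZ$. The arcs adjacent to that of color $K$ have colors $1$ and $K-1$. We use the following properties.
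\begin{enumerate}
\item[(a)] For each $i$, every color is taken by a fraction $1/K$ of $G$. This holds because $z\mapsto\sigma_i^\top z$ is a surjective homomorphism.
\item[(b)] The map $z\mapsto(\phi_i(z),c_i(z))$ is a bijection from $G$ to $\{z':c_i(z')=K\}\times\{1,\dots,K\}$. Since $\sigma_i^\top\sigma_i=d$, its inverse is $(z',c)\mapsto z'-c\sigma_i$.
\item[(c)] For fixed $z$, the $m$ pairs $(\phi_i(z),c_i(z))$ are distinct. Equality of two of them would force $2c\equiv0\pmod{Kd}$, whereas $0<2c<Kd$.
\item[(d)] If $i\ne i'$ and $c_{i'}(z)\in\{2,\dots,K-2\}$, then $c_{i'}(\phi_i(z))\ne K$. Indeed, $\phi_i$ shifts $\sigma_{i'}^\top z$ by at most $K\cdot d/K=d$.
\end{enumerate}

\paragraph{The model.}
Let $\Omega=G^K$. The state $\xi$ consists of independent blocks $\xi_{x,c}\sim\cN(0,\Id_r)$, indexed by $x\in\Omega$ and $c\in\{1,\dots,K\}$. Thus $q=rK|\Omega|=rK(Kd)^{Kd}$. Draw $i_1,\dots,i_K$ independently and uniformly in $\{1,\dots,m\}$, and let
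\[
\Omega_j=\{x\in\Omega:\ c_{i_l}(x_l)\ne K\text{ for all }l<j\},\qquad j=1,\dots,K+1.
\]
By (a), $|\Omega_j|=(1-1/K)^{j-1}|\Omega|$. Write $x^{j,i}$ for the point obtained from $x$ by replacing $x_j$ with $\phi_i(x_j)$.

The batches arrive in $K+1$ phases, in lexicographic order within each phase. All of them are padded with zero rows to size $n$.
\begin{itemize}
\item Phase $j\le K$ has one batch for each $x\in\Omega_j$. It consists of $m$ groups of $r$ observations, and the signal in group $i$ is $\sqrt w\,\xi_{x^{j,i},\,c_i(x_j)}$.
\item The last phase has one batch for each $(x,c)\in\Omega_{K+1}\times\{1,\dots,K\}$, with signal $\sqrt w\,\xi_{x,c}$.
\end{itemize}
Let $\rho=(1-1/K)^K$. The number of batches is $T=K(1-\rho)|\Omega|+K\rho|\Omega|=K|\Omega|$, so $R=q$. The last phase contains $\rho T$ of them. By (c), $A_kA_k^\top\preceq w\Id_n$ for all $k$.

In hindsight, one can keep group $i_j$ in every batch of phase $j$. By (b), this observes exactly once each block $\xi_{x,c}$ with $x\in\Omega_j\setminus\Omega_{j+1}$. The last phase observes the remaining blocks. The resulting information is $\frac R2\log(1+w)$, which equals $\Is$ by (F2).

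\paragraph{Redundant batches.}
Call a coordinate of $\xi$ \emph{late} if it belongs to a block $\xi_{x,c}$ with $x\in\Omega_{K+1}$, and \emph{early} otherwise. There are $\rho R$ late coordinates. Call the batch of phase $j\le K$ indexed by $x$ \emph{redundant} if
\[
x\in\Omega_{K+1}\quad\text{and}\quad c_{i_j}(x_j)\in\{2,\dots,K-2\}.
\]
By (a), each of these $K$ phases has exactly $p_K|\Omega|$ redundant batches, for a total of $p_KT$. By (d), all groups of a redundant batch other than group $i_j$ observe late coordinates.

For a batch $k$ of phase $j\le K$, let $\alpha_k\ge0$ be the trace of the diagonal block of $P_k$ that corresponds to group $i_j$. The traces of the $m$ diagonal blocks sum to at most $r$. The batches of the first $j$ phases depend only on $i_1,\dots,i_{j-1}$, so $P_k$ is independent of $i_j$. Therefore $\bE\,\alpha_k\le r/m$, and
\begin{equation}
\label{eq:leak}
\bE\sum_{k\text{ redundant}}\alpha_k\ \le\sum_{k\text{ in phases }1,\dots,K}\bE\,\alpha_k\ \le\ \frac Rm.
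\end{equation}

\paragraph{The retained information.}
Let $J^{\mathrm{late}}$ and $J^{\mathrm{early}}$ be the principal submatrices of $J_T$ on the two sets of coordinates. Fischer's determinant inequality gives
\[
2\cI\le\ell(J^{\mathrm{late}})+\ell(J^{\mathrm{early}}).
\]
For $0<p\le1$ and $u\ge0$, we have $p\log(1+u/p)\le p\log(1+u)+1/e$, because $p\log(1/p)\le1/e$. Since $\tr J_T\le wR$, (F2) yields
\begin{equation}
\label{eq:late}
\ell(J^{\mathrm{late}})\le\rho R\log(1+w/\rho)\le\rho R\log(1+w)+R/e.
\end{equation}

Let $\tau_k$ be the trace of the early principal submatrix of $A_k^\top P_kA_k$. This submatrix has rank at most $r$, so (F1) and (F2) give $\ell(J^{\mathrm{early}})\le\sum_kr\log(1+\tau_k/r)$. We have $\tau_k=0$ in the last phase, $\tau_k\le w\alpha_k$ for a redundant batch, and $\tau_k\le wr$ for the other $(1-\rho-p_K)T$ batches. Jensen's inequality and~\eqref{eq:leak} then give
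\begin{align*}
\bE\,\ell(J^{\mathrm{early}})&\le(1-\rho-p_K)R\log(1+w)+p_KR\log\Big(1+\frac{w}{p_Km}\Big)\\
&\le(1-\rho-p_K)R\log(1+w)+p_KR\log(1+w/m)+R/e.
\end{align*}
Adding~\eqref{eq:late} and dividing by two proves~\eqref{eq:barrier}. The last assertion of the theorem follows from $\frac12p_K\log2+1/e<1/2$. \qed

\section{Proof of Theorem~\ref{th:rule}}
\label{app:rule}

We first study the functions $f_i$. We then compare $f_R(1)$ with $\Is$, and finally with the information retained by the random projections.

\begin{lemma}
\label{lem:potential}
Let $M_1,M_2,\ldots\succeq0$ and $0<t\le1$. Then
\begin{equation}
\label{eq:dual}
f_i(t)=\min_{S\succ0}\Big\{t\Delta(S)+\sum_{j\le i}\log\big(1+\tr(SM_j)\big)\Big\},
\end{equation}
and the minimum is attained at matrices $S_i(t)$ that satisfy $S_i(t)\preceq S_{i-1}(t)\preceq\dots\preceq S_0(t)=\Id$. The function $f_i$ is continuously differentiable in $t$ and $M_i$, with
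\begin{equation}
\label{eq:derivatives}
f_i'(t)=\Delta(S_i(t)),\qquad\nabla_{M_i}f_i(t)=\frac{S_i(t)}{1+\tr(S_i(t)M_i)}.
\end{equation}
\end{lemma}
\begin{proof}
Consider
\[
\Phi(S,y)=t\Delta(S)+\sum_{j\le i}\big[y_j\big(1+\tr(SM_j)\big)-1-\log y_j\big].
\]
By (F4), its minimum in $S$ is attained at $S(y)=(\Id+t^{-1}\sum_jy_jM_j)^{-1}$ and equals the objective in~\eqref{eq:f}. Its minimum in $y$ is attained at $y_j=1/(1+\tr(SM_j))$ and equals the objective in~\eqref{eq:dual}. The two problems thus have the same value.

Set $y_j=e^{z_j}$. Writing each $M_j$ as a sum of rank-one matrices, (F3) shows that the first term in~\eqref{eq:f} is $t$ times the logarithm of a sum of exponentials of affine functions of $z$. It is therefore convex, and it is nonnegative. The second term is coercive in $z$ and has a positive definite Hessian. Hence the objective has a unique critical point, which is its minimizer. This point is the unique positive solution of
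\[
y=\Gamma(y),\qquad\text{where}\quad\Gamma(y)_j=\frac1{1+\tr(S(y)M_j)}.
\]
We let $S_i(t)$ be the corresponding matrix $S(y)$. By the implicit function theorem, the minimizer depends smoothly on $t$ and $M_i$. Differentiating $\Phi$ at its critical point then gives~\eqref{eq:derivatives}.

The map $\Gamma$ is continuous and order preserving on $[0,\infty)^i$, with values in $(0,1]^i$. Let $y^0$ be the minimizer for $f_{i-1}(t)$, extended by a zero. Then $\Gamma(y^0)\ge y^0$, with equality in the first $i-1$ coordinates. The iterates of $\Gamma$ starting from $y^0$ thus increase to a positive fixed point, which is the minimizer for $f_i(t)$. Consequently $S_i(t)\preceq S(y^0)=S_{i-1}(t)$.
\end{proof}

By~\eqref{eq:dual}, $f_i(t)$ is concave in $M_i$, and $0\le f_i(t)\le\sum_{j\le i}\log(1+\tr M_j)$. Its gradient in $M_i$ has operator norm at most one. The integral in the first step of the rule is therefore continuous and concave in $D_i$, and it can be differentiated under the integral sign.

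\begin{lemma}
\label{lem:competitive}
The matrices chosen in Section~\ref{sub:rule} satisfy $f_R(1)\ge(1-1/e)(2\Is-R)$.
\end{lemma}
\begin{proof}
Take a solution of~\eqref{eq:offline}, and assign its $r$ orthonormal columns for each batch to the slots of that batch. This gives unit vectors $v_1,\dots,v_R$. With $u_i=A_{k(i)}^\top v_i$, we have $2\Is=\ell(\sum_iu_iu_i^\top)$. Let $\omega$ be the probability measure on $(0,1)$ with density $e^t/(e-1)$.

The matrix $v_iv_i^\top$ is an admissible choice for slot $i$. The derivative of the maximized integral at $D_i$ in the direction $v_iv_i^\top-D_i$ is therefore nonpositive. By~\eqref{eq:derivatives}, this means that
\[
\int\frac{1+u_i^\top S_i(t)u_i}{1+\tr(S_i(t)M_i)}\,d\omega(t)\le1.
\]
As for log-optimal portfolios~\cite{BellCover}, Jensen's inequality turns this into a comparison of logarithms:
\[
\int\log\big(1+u_i^\top S_iu_i\big)\,d\omega\le\int\log\big(1+\tr(S_iM_i)\big)\,d\omega\le\int(f_i-f_{i-1})\,d\omega.
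\]
The last inequality follows by using $S_i(t)$ as a candidate in~\eqref{eq:dual} for $f_{i-1}(t)$. Since $S_R\preceq S_i$, summing over $i$ gives
\begin{equation}
\label{eq:sum}
\int\sum_i\log\big(1+u_i^\top S_Ru_i\big)\,d\omega\le\int f_R\,d\omega.
\end{equation}

For any $S\succ0$, set $s_i=u_i^\top Su_i$. By (F3) and then (F4),
\[
2\Is\le\ell\Big(\sum_i\frac{u_iu_i^\top}{1+s_i}\Big)+\sum_i\log(1+s_i)\le\Delta(S)+R+\sum_i\log(1+s_i).
\]
We take $S=S_R(t)$ and integrate. By~\eqref{eq:derivatives}, \eqref{eq:sum} and the nonnegativity of $f_R$ and $f_R'$,
\[
2\Is-R\le\int(f_R'+f_R)\,d\omega=\lim_{\varepsilon\to0}\frac{e f_R(1)-e^\varepsilon f_R(\varepsilon)}{e-1}\le\frac e{e-1}f_R(1).\qedhere
\]
\end{proof}

Let $c_0=-\bE\log\chi_1^2=\gamma+\log2$. The first half of the next proof applies the capacity argument of~\cite{Gurvits,Anari} to an expected determinant, expressed as in~\cite{MSS}. The second half follows~\cite{Barvinok}.

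\begin{lemma}
\label{lem:rounding}
If $h_i\sim\cN(0,M_i)$ are independent, then $\bE\,\ell(\sum_{i\le R}h_ih_i^\top)\ge f_R(1)-c_0R$.
\end{lemma}
\begin{proof}
For $0\le i\le R$, define the polynomial
\[
F_i(y_{i+1},\dots,y_R)=\bE\det\Big(\Id+\sum_{j\le i}h_jh_j^\top+\sum_{j>i}y_jM_j\Big).
\]
It is at least one at nonnegative arguments. For any square matrix $C$, we have $\bE\det(C+h_ih_i^\top)=\det C+\tr(\operatorname{adj}(C)M_i)$. Therefore
\[
F_i=(F_{i-1}+\partial_{y_i}F_{i-1})\big|_{y_i=0}.
\]

Call a polynomial \emph{stable} if it does not vanish when all its variables have positive imaginary parts. The polynomial $F_0$ is stable. Indeed, suppose that $(\Id+\sum_jy_jM_j)v=0$ at such a point. Multiplying by $v^*$ and taking imaginary parts gives $M_jv=0$ for all $j$, and hence $v=0$.

The operator $1+\partial_{y_i}$ preserves stability. To see this, fix the other variables in the upper half-plane. The resulting polynomial $\pi$ has no root in that half-plane, so either it is a nonzero constant or $\pi'/\pi$ has a negative imaginary part there. In both cases $\pi+\pi'$ does not vanish there. By Hurwitz's theorem, giving a real value to a variable also preserves stability, unless the result is the zero polynomial. All the $F_i$ are thus stable.

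Fix $y_{i+1},\dots,y_R>0$ and let $\pi(y)=F_{i-1}(y,y_{i+1},\dots,y_R)$. This real polynomial is stable and positive on $[0,\infty)$, so its roots, if any, are real and negative. Factoring it gives $\pi(y)\le\pi(0)e^{\beta y}$ for $y\ge0$, where $\beta=\pi'(0)/\pi(0)\ge0$. At $y=1/(1+\beta)$ we obtain
\[
\pi(y)\,\frac{e^{y-1}}y\le\pi(0)(1+\beta)=F_i(y_{i+1},\dots,y_R).
\]
It follows that $\inf_{y>0}F_i\prod_{j>i}(e^{y_j-1}/y_j)$ is nondecreasing in $i$. Its values at $i=0$ and $i=R$ give
\begin{equation}
\label{eq:capacity}
e^{f_R(1)}\le\bE\,N,\qquad\text{where}\quad N=\det\Big(\Id+\sum_{i\le R}h_ih_i^\top\Big).
\end{equation}

Now let $N_i=\bE(N\mid h_1,\dots,h_i)$. Given $h_1,\dots,h_{i-1}$, the variable $N_i$ is a positive constant plus a positive semidefinite quadratic form in $h_i$, and its mean is $N_{i-1}$. Hence $N_i/N_{i-1}$ is a convex combination of $1$ and of squares of standard Gaussian variables. Concavity of the logarithm gives $\bE\log(N_i/N_{i-1})\ge-c_0$. Summing over $i$ yields $\bE\log N\ge\log\bE N-c_0R$, and~\eqref{eq:capacity} concludes the proof.
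\end{proof}

We can now prove the theorem. The matrices $D_i$ do not depend on the seed, so Lemma~\ref{lem:rounding} applies to $h_i=A_{k(i)}^\top g_i$. For each batch $k$, diagonalize
\[
\sum_{i:\,k(i)=k}g_ig_i^\top=\sum_{l=1}^ra_{kl}\,v_{kl}v_{kl}^\top,
\]
where $(v_{kl})_{l\le r}$ is an orthonormal basis of the range of $P_k$. Then $\bE\sum_{k,l}a_{kl}=\sum_i\tr D_i=R$. Since $\log\max(1,a)\le a/e$, (F3) gives
\[
\bE\,\ell\Big(\sum_ih_ih_i^\top\Big)\le2\,\bE\,\cI+\frac Re.
\]
Combining this with Lemmas~\ref{lem:competitive} and~\ref{lem:rounding},
\[
2\,\bE\,\cI\ge\Big(1-\frac1e\Big)(2\Is-R)-c_0R-\frac Re=2\Big(1-\frac1e\Big)\Is-(1+c_0)R.
\]
Finally, $(1+c_0)/2<1.14$. \qed

\section{Proof of Theorem~\ref{th:haar}}
\label{app:haar}

\paragraph{The constant.}
A uniform $V$ can be written as $C(C^\top C)^{-1/2}$, where $C\in\bR^{n\times r}$ has independent standard Gaussian entries. Then $\det(U^\top V)^2=\det(U^\top C)^2/\det(C^\top C)$. By Gram--Schmidt orthogonalization, the numerator has the law of a product $\prod_{i=0}^{r-1}\chi^2_{r-i}$, and the denominator that of $\prod_{i=0}^{r-1}\chi^2_{n-i}$. The identity in~\eqref{eq:delta} follows from $\bE\log\chi^2_s=\log2+\psi(s/2)$. Concavity gives $\log s-c_0\le\bE\log\chi_s^2\le\log s$, and hence
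\[
2\delta(n,r)\le\log\binom nr+c_0r\le r\log\frac nr+(1+c_0)r.
\]

\paragraph{The uniform rule.}
Start from a solution of~\eqref{eq:offline} and replace its projections, one at a time, by independent uniform ones. At the $k$-th replacement, condition on the sum $J$ of the contributions of the other batches. By (F1),
\[
\ell(J+A_k^\top VV^\top A_k)=\ell(J)+\log\det(V^\top MV),\qquad M=\Id_n+A_k(\Id+J)^{-1}A_k^\top.
\]
Let the columns of $U$ be orthonormal eigenvectors of $M$ for its $r$ largest eigenvalues $\lambda_1,\dots,\lambda_r$. By Cauchy interlacing, $\log\det(V^\top MV)\le\sum_i\log\lambda_i$ for every $V$ with orthonormal columns. On the other hand, $M\succeq U\operatorname{diag}(\lambda_i)U^\top$, so
\[
\log\det(V^\top MV)\ge\sum_i\log\lambda_i+2\log|\det(U^\top V)|.
\]
Each replacement therefore lowers the expected information by at most $\delta(n,r)$.

\paragraph{The converse.}
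Let $s=T+1-\lceil n/r\rceil$ and $q=n+(s-1)r\le R$. Draw independent uniform orthogonal matrices $[U_k,U_k']\in\bR^{n\times n}$ for $k\le s$, where $U_k$ has $r$ columns. We define matrices $Q_k\in\bR^{q\times n}$ with orthonormal columns as follows. The columns of $Q_1$ are the first $n$ coordinate vectors of $\bR^q$. For $k<s$, the columns of $Q_{k+1}$ are those of $Q_kU_k'$, followed by the next $r$ unused coordinate vectors. In this way, the directions $Q_kU_k$ are orthogonal to all later $Q_j$.

Set $A_k=\sqrt w\,Q_k^\top$ for $k\le s$. The $n-r$ rows of $\sqrt w\,(Q_sU_s')^\top$ are distributed among the remaining $T-s$ batches, with at most $r$ rows in each, and these batches are padded with zero rows. The matrix
\[
O=[Q_1U_1,\dots,Q_sU_s,\,Q_sU_s']\in\bR^{q\times q}
\]
is orthogonal. Choosing $V_k=U_k$ for $k\le s$, and keeping the nonzero rows afterwards, shows that $\Is\ge\frac q2\log w$.

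For an online rule, let $Z=[Q_1V_1,\dots,Q_sV_s,\,Q_sU_s']$, so that $J_T\preceq wZZ^\top$. The matrix $O^\top Z$ is block triangular, with diagonal blocks $U_1^\top V_1,\dots,U_s^\top V_s$ and $\Id_{n-r}$. Thus
\[
\zeta:=(\det Z)^2=\prod_{k\le s}\det(U_k^\top V_k)^2.
\]
The matrix $V_k$ is determined by the seed and the first $k-1$ orthogonal matrices, and $U_k$ is uniform and independent of these. The factors of $\zeta$ are therefore independent and identically distributed. The law of $\zeta$ depends neither on the rule nor on $w$, and $\bE\log\zeta=-2s\,\delta(n,r)$.

For $w\ge1$, expanding in powers of $1/w$ and using $\tr(ZZ^\top)=q$ gives
\[
\det(w^{-1}\Id+ZZ^\top)\le\zeta+w^{-1}\det(\Id+ZZ^\top)\le\zeta+2^q/w.
\]
Averaging over the model and the seed, we obtain
\[
\bE(\Is-\cI)\ge-\tfrac12\,\bE\log(\zeta+2^q/w).
\]
The right-hand side does not depend on the rule, and it tends to $s\,\delta(n,r)$ as $w\to\infty$ by monotone convergence. Once it exceeds $s\,\delta(n,r)-\eta$, some realization of the model has the required loss. \qed

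\begin{thebibliography}{99}
\small
\bibitem{Anari} N.~Anari and S.~Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In \emph{STOC}, 2017.
\bibitem{Barvinok} A.~Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. \emph{Random Structures Algorithms}, 14, 1999.
\bibitem{BellCover} R.~M. Bell and T.~M. Cover. Competitive optimality of logarithmic investment. \emph{Math. Oper. Res.}, 5, 1980.
\bibitem{Berberidis} D.~Berberidis and G.~B. Giannakis. Data sketching for large-scale Kalman filtering. arXiv:1606.08136, 2016.
\bibitem{Couillet} R.~Couillet and M.~Debbah. \emph{Random Matrix Methods for Wireless Communications}. Cambridge University Press, 2011.
\bibitem{DevanurJain} N.~R. Devanur and K.~Jain. Online matching with concave returns. In \emph{STOC}, 2012.
\bibitem{Eghbali} R.~Eghbali, J.~Saunderson, and M.~Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. \emph{Math. Program.}, 170, 2018.
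\bibitem{Fischer} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky. Monotonicity testing over general poset domains. In \emph{STOC}, 2002.
\bibitem{FNW} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Math. Programming Stud.}, 8, 1978.
\bibitem{Giraldi} L.~Giraldi, O.~P. Le Ma\^{\i}tre, I.~Hoteit, and O.~M. Knio. Optimal projection of observations in a Bayesian setting. arXiv:1709.06606, 2017.
\bibitem{GKK} A.~Goel, M.~Kapralov, and S.~Khanna. On the communication and streaming complexity of maximum bipartite matching. In \emph{SODA}, 2012.
\bibitem{Gurvits} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.}, 15, 2008.
\bibitem{Huml} JR~Huml, J.~Wenger, and J.~P. Cunningham. Computation-aware Kalman filtering with model selection for neural dynamics. arXiv:2606.01468, 2026.
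\bibitem{Kapralov} M.~Kapralov. Better bounds for matchings in the streaming model. In \emph{SODA}, 2013.
\bibitem{KVV} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.
\bibitem{Liu} E.~Liu, E.~K.~P. Chong, and L.~L. Scharf. Greedy adaptive compression in signal-plus-noise models. arXiv:1202.3913, 2012.
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 2015.
\bibitem{NikolovSingh} A.~Nikolov and M.~Singh. Maximizing determinants under partition constraints. In \emph{STOC}, 2016.
\bibitem{Patton} K.~Patton. Online allocation with concave, diminishing-returns objectives. Preprint, 2025.
\bibitem{Williams} J.~L. Williams, J.~W. Fisher III, and A.~S. Willsky. Performance guarantees for information theoretic active inference. In \emph{AISTATS}, 2007.
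\end{thebibliography}

\end{document}
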